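# What does Down-Sampling Cost a CNN? An Arithmetic Dichotomy in the Bottleneck Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convolutional Bottleneck (CBN) rank of Wen and Jacot measures the cheapest latent space through which a translation equivariant function factors. We ask how much this rank can grow when the latent space must be band-limited, so that it can be down-sampled without aliasing. The answer depends on the arithmetic of the signal length $n$. If $n$ is prime, every bottleneck can be down-sampled to three pixels per channel with at most two extra coordinates in total, and two can be necessary. This gives the exact CBN rank of every linear convolution of odd prime length. If $n$ is composite, the rank can grow by a constant factor, even on data that contain no periodic signal. When $4\mid n$, this factor is asymptotically at least $5/4$. Finally, for prime $n$, a three-pixel autoencoder of contrast-normalized signals needs $3n/2+O(1)$ latent coordinates if it is smooth, against at most $n+2$ with ReLUs.

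## 1 Introduction

Most Convolutional Neural Networks (CNNs) lower the resolution of their hidden representations and compensate with more channels. Little is known about the rate at which one can be exchanged for the other.

If equivariance is given up, the exchange is free, since neighboring pixels can be moved into separate channels (Dinh et al., 2017). Low-pass filtering restores equivariance but discards information (Zhang, 2019; Karras et al., 2021). Input-dependent sampling grids restore it but are discontinuous (Chaman & Dokmanić, 2021).

A nonlinear network has another option: it can rewrite high frequencies as low ones before down-sampling. Gibson et al. (2024) determine between which frequencies nonzero equivariant piecewise linear maps exist, and Lin et al. (2026) study which feature spaces preserve the symmetry type of an input. These results do not give the size of a lossless code.

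Extending the bottleneck rank of Jacot (2023), Wen & Jacot (2024) measure this size by the CBN rank. They justify down-sampling for targets whose rank changes little when only low frequencies are allowed. For domains containing at most one translate of each signal, they describe a low-frequency code as large as the whole input, and they caution that such codes may need many channels. We ask how large the change in rank can be, over all targets.

### 1.1 The Price of Down-Sampling

Elementary constructions, which use general position or convert one frequency at a time, can double the rank. We show that whether a constant factor must be lost depends on $n$:

- For prime $n$, down-sampling to three pixels raises the CBN rank by at most $2$, for every target, domain and number of channels (Theorem 3.1).
- For odd prime $n$, we classify which latent spaces can be losslessly encoded in which. This shows that $2$ is optimal and determines the CBN rank of all linear convolutions, correcting a formula of Wen and Jacot (Theorem 3.2, Corollary 3.3).
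- For every composite $n$, the same down-sampling can cost a constant fraction of the rank, even on aperiodic data and with arbitrary continuous encoders (Theorem 4.1).
- For smooth networks and prime $n$, we find the optimal size of a three-pixel code for contrast-normalized signals to within three coordinates (Theorem 5.1).

The proofs use classical topology. The upper bound applies the codimension-two embedding theorem of Cappell & Shaneson (1976), who also used such embeddings to study group actions (Cappell & Shaneson, 1973). The smooth lower bound uses Pontryagin classes of lens spaces, as in Ewing et al. (1977).

Our main technical contribution is the obstruction for composite $n$ (Lemma B.1). It combines the $p$-tuples of Wu (1965), generalized Euler classes as used for non-immersions by Astey (1980) and Davis (1984), and a ring of level structures due to Drinfeld (1974). The closest results we know are Borsuk–Ulam theorems for cyclic $p$-groups (see Crabb, 2022), which concern zeros of equivariant maps rather than injectivity.

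## 2 Preliminaries

### 2.1 Latent Spaces

Let $n\ge3$, and let $G=\mathbb Z_n$ act on signals in $\mathbb R^{n\times c}$ by cyclic shifts. Write $\mathbb C_t$ for the plane on which the unit shift acts by $e^{2\pi it/n}$. For $0<t<n/2$, the real signals with frequencies $\pm t$ form a copy of $\mathbb C_t$. Constant signals form the trivial representation $\mathbb R$, and $\mathbb C_0=\mathbb R^2$.

A *latent space* $W\subseteq\mathbb R^{n\times k}$ consists of the signals whose $c$-th channel is supported on a given set of frequencies $I_c=-I_c$. Every finite-dimensional real representation of $G$ is isomorphic to a latent space. Dimensions are always real.

Let $\tilde m_t$ be the eigenvalue of the pooling filter at frequency $t$. The squared weight norm needed to carry $W$ through one layer is

$$\mathrm{cost}(W)=\sum_{c=1}^k\sum_{t\in I_c}w_t,\qquad w_t=|\tilde m_t|^{-2}.$$

We assume that the pooling is low-pass: $1=w_0\le w_1\le\dots\le w_{\lfloor n/2\rfloor}<\infty$. Without pooling, $\mathrm{cost}(W)=\dim W$.

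### 2.2 Band-Limited Bottleneck Rank

A map is *TEPL* if it is translation equivariant, continuous, and piecewise linear (PL) with finitely many pieces. For a TEPL target $f$ on a compact domain $\Omega$, Wen and Jacot define

$$\mathrm{Rank}_{\mathrm{CBN}}(f;\Omega)=\min\{\mathrm{cost}(W): f=h\circ g\text{ on }\Omega\},$$

where $g:\mathbb R^{n\times c_{in}}\to W$ and $h:W\to\mathbb R^{n\times c_{out}}$ are TEPL.

For $1\le B<n/2$, let $\mathrm{Rank}^{\le B}_{\mathrm{CBN}}(f;\Omega)$ be the same minimum over latent spaces that use only frequencies $|t|\le B$. Such a space can be Fourier down-sampled without loss to $2B+1$ pixels per channel. This is the analogue of their strided rank for the possibly fractional stride $n/(2B+1)$, with equivariance required under *all* shifts.

## 3 Down-Sampling at a Flat Price

### 3.1 Two Extra Coordinates Suffice

**Theorem 3.1.** *Let $p$ be the smallest prime factor of $n$, and $\tau(n)$ the number of divisors of $n$. If $B\ge n/p$, then for every $f$ and $\Omega$,*

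$$\mathrm{Rank}^{\le B}_{\mathrm{CBN}}(f;\Omega)\le\mathrm{Rank}_{\mathrm{CBN}}(f;\Omega)+2(\tau(n)-1).$$

*In particular, for prime $n$,*

$$\mathrm{Rank}^{\le1}_{\mathrm{CBN}}(f;\Omega)\le\mathrm{Rank}_{\mathrm{CBN}}(f;\Omega)+2.$$

We explain the idea here and give the proof in Appendix A. Let $\pi:\mathbb R/\mathbb Z\to\mathbb C$ run counterclockwise at constant speed around the regular polygon whose vertices are the $n$-th roots of unity. For coprime positive integers $\alpha,\beta$, the map

$$\rho\,\pi(\theta)\longmapsto\big(\rho\,\pi(\alpha\theta),\ \rho\,\pi(\beta\theta)\big),\qquad\rho\ge0,\tag{1}$$

is PL and injective. Its image is the cone on a torus knot. If $\alpha t\equiv1\pmod n$ and $\beta=n$, it is an equivariant map $\mathbb C_t\to\mathbb C_1\oplus\mathbb R^2$.

Applying (1) to each plane separately would spend two constant coordinates per plane. The point of the theorem is that all frequencies of the same order can share the same two.

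### 3.2 Two Extra Coordinates are Necessary

Write $V=V_0\oplus V_1$ for the splitting of a latent space into its constant and zero-mean parts.

**Theorem 3.2.** *Let $n$ be an odd prime. For latent spaces $V,W$, the following are equivalent:*

1. *Some TEPL map $V\to W$ is injective near $0$.*
2. *Some TEPL map $V\to W$ has a TEPL left inverse.*
3. *We have $\dim V_0\le\dim W_0$ and $\dim V_1\le\dim W_1$, and either $V_1\cong W_1$ as representations or $\dim W\ge\dim V+2$.*

Thus one spare coordinate does not allow any frequency to be changed, while two allow all of them to be changed.

**Corollary 3.3.** *Let $n$ be an odd prime, let $A$ be a linear convolution with image $V$, and let $\Omega$ contain a neighborhood of a constant signal. Then*

$$\mathrm{Rank}_{\mathrm{CBN}}(A;\Omega)=\min\big\{\mathrm{cost}(V),\ \dim V_0+w_1\dim V_1+2\big\}.$$

*If $V$ contains a frequency outside the band $|t|\le B$, then $\mathrm{Rank}^{\le B}_{\mathrm{CBN}}(A;\Omega)$ equals the second term. Without pooling, this term is $\mathrm{Rank}(A)+2$.*

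*Remark 3.4.* After their Theorem 3.2, Wen and Jacot state that the CBN rank of $A$ is $\mathrm{cost}(V)$. This fails whenever the second term is smaller. An example that needs only the map (1) is the identity on $\mathbb R^5$ with $w_2>w_1+1$. Their derivation applies the chain rule at a constant input, where the encoder (1) is not differentiable.

*Remark 3.5 (Images).* For $p\times p$ images with $p$ an odd prime, the nonzero frequencies lie on $p+1$ lines in $\mathbb Z_p^2$, and Proposition A.1 applies to each line. Two points of $\{0,\dots,\lfloor\sqrt p\rfloor\}^2$ lie in the same coset of any given line, so that line contains a nonzero frequency of sup-norm at most $\sqrt p$. Without pooling, down-sampling to side $2\lfloor\sqrt p\rfloor+1$ therefore costs at most $2(p+1)$ coordinates, whatever the number of channels.

## 4 Down-Sampling at a Proportional Price

If $B<n/p$ for a prime $p\mid n$, every band-limited signal of period $p$ is constant. The identity then has no band-limited code on any domain containing a nonconstant signal of period $p$.

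One might hope that this obstruction disappears on *aperiodic* domains, in which no signal is fixed by a nonzero shift. A code then exists, but it can be much larger.

**Theorem 4.1.** *Assume there is no pooling, and that one of the following holds:*

- *(a) $p^{a+1}\mid n$ for a prime $p$, and $B<p^a$. Set $\gamma=\frac1{(p-1)p^{2a}}$.*
- *(b) $pq\mid n$ for primes $p<q$, and $B<q$. Set $\gamma=\frac1{2q+1}$.*

*Then for arbitrarily large $d$ there is a compact, shift-invariant, aperiodic domain $\Omega$ of multi-channel signals with $\mathrm{Rank}_{\mathrm{CBN}}(id;\Omega)=d$ and*

$$(1+\gamma)d-4\le\mathrm{Rank}^{\le B}_{\mathrm{CBN}}(id;\Omega)\le2d+2.$$

*The lower bound holds for all continuous equivariant encoders.*

For $B=1$ and $4\mid n$, which includes the lengths $28$, $32$ and $224$, we get $\gamma=1/4$.

The domain is a thickened sphere of high dimension. Although it contains no periodic signal, we show in Appendix B that a code with little spare room must keep the frequencies that periodic signals would need.

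Every composite $n$ satisfies (a) or (b) with $B=1$. Together with Section 3, this answers our question for three-pixel bottlenecks.

**Corollary 4.2.** *Let $n\ge4$ and assume there is no pooling. The largest value of $\mathrm{Rank}^{\le1}_{\mathrm{CBN}}-\mathrm{Rank}_{\mathrm{CBN}}$ over all targets and domains is exactly $2$ if $n$ is prime. If $n$ is composite, this gap is unbounded, even over aperiodic domains.*

*If $n$ is a prime power or a product of two primes, with smallest prime factor $p$, then the gap for the band $B$ is bounded over aperiodic domains if and only if $B\ge n/p$.*

In particular, when $n$ is a power of two, even removing only the Nyquist frequency has an unbounded price.

## 5 CNNs with Smooth Activations

The flat price of Section 3 relies on the kinks of the ReLU. To see this away from constant inputs, consider the contrast-normalized single-channel signals

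$$\Omega_{\mathrm{cn}}=\{x\in\mathbb R^n:|\bar x|\le1,\ 1\le\|x-\bar x\mathbf 1\|\le2\},$$

where $\bar x$ is the mean of $x$. Let $d_B$ be the least dimension of a latent space with frequencies $|t|\le B$ through which the identity of $\Omega_{\mathrm{cn}}$ factors by equivariant $C^1$ maps.

**Theorem 5.1.** *For every prime $n\ge5$,*

$$\frac{3n-1}2-2B\le d_B\le\frac{3n+1}2.$$

The proof is in Appendix C. By Theorem 3.1, TEPL maps need at most $n+2$ coordinates for the same task.

## 6 Limitations and Discussion

Our results concern exact representation and the size of the latent space. We make no claim about training, or about whether the CBN rank equals the large-depth representation cost. Beyond the map (1), the encoder of Theorem 3.1 comes from an existence theorem, and we have no bound on its width or Lipschitz constant.

Three quantities remain undetermined: the best factor in Theorem 4.1, the best additive term in Theorem 3.1 for composite $n$, and the critical band for lengths not covered by the second part of Corollary 4.2.

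## 7 Conclusion

For prime signal lengths, every target has a low-frequency bottleneck within two coordinates of the optimum, so the condition under which Wen and Jacot justify down-sampling always holds. For composite lengths, or for smooth networks, alias-free down-sampling can cost a constant fraction of the latent space.

## Impact Statement

This paper proves mathematical results about network architectures, and we foresee no specific societal consequences.

## A Upper and Lower Bounds for the Flat Price

The published results (T1)–(T8) used in the appendices are stated in Appendix D.

In this appendix, for a sum of planes $U$, we let $S(U)$ be the boundary of the product of their regular $n$-gons. It is an invariant PL sphere. An equivariant PL embedding $S(U)\to S(U')$ extends by positive homogeneity to a TEPL injection $U\to U'$, which has a TEPL left inverse by Lemma D.1.

**Proposition A.1.** *Let $n\ge3$, and let $V=\bigoplus_{i=1}^r\mathbb C_{t_i}$ and $W=\bigoplus_{i=1}^r\mathbb C_{s_i}$, with all $t_i,s_i$ prime to $n$. For every integer $s_0$, there is a TEPL map $V\to W\oplus\mathbb C_{s_0}$ with a TEPL left inverse.*

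*Proof.* **One plane.** For $r=1$, choose $\alpha>0$ with $\alpha t_1\equiv s_1\pmod n$. Since $\alpha$ is prime to $n$, there is $\beta>0$ with $\beta t_1\equiv s_0\pmod n$ and $\beta\equiv1\pmod\alpha$. The unit shift sends $\theta$ to $\theta+t_1/n$, so (1) is equivariant. It gives a PL embedding $S(\mathbb C_{t_1})\to S(\mathbb C_{s_1}\oplus\mathbb C_{s_0})$.

**Many planes.** For $r\ge2$, choose $t$ with $ts_2\cdots s_r\equiv t_1\cdots t_r\pmod n$, and put

$$U=\mathbb C_t\oplus\mathbb C_{s_2}\oplus\dots\oplus\mathbb C_{s_r}.$$

Apply the one-plane map to the first summand and the identity to the others. This is an equivariant PL embedding $S(U)\to S(W\oplus\mathbb C_{s_0})$. Equivariant injections preserve stabilizers, so its image lies in the open subset $X$ of the target on which $G$ acts freely.

The quotient $X/G$ is an orientable PL manifold of dimension $2r+1$. Let $\mathcal N$ be a regular neighborhood in it of the embedded lens space $S(U)/G$. Then $\mathcal N$ is a compact orientable PL manifold that deformation retracts onto $S(U)/G$.

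By (T2) and the choice of $t$, there is an equivariant map $S(V)\to S(U)$ that induces a homotopy equivalence $S(V)/G\to\mathcal N$. The source has odd dimension $2r-1\ge3$, so by (T3) this equivalence is homotopic to a PL embedding.

Lift the homotopy to $X$, starting from the equivariant map $S(V)\to X$. By uniqueness of lifts, it stays equivariant. The final map is PL. It is injective because it is injective on orbit spaces and $G$ acts freely on $X$. ∎

**Proof of Theorem 3.1.** Since $n/p\le B<n/2$, the length $n$ is odd. Take an optimal factorization through $W$. Write $W=\bigoplus_{d\mid n}W^{(d)}$, where $W^{(d)}$ collects the frequencies of additive order $d$.

For $d>1$, the group acts on $W^{(d)}$ through $\mathbb Z_d$, with weights prime to $d$. Proposition A.1 for $\mathbb Z_d$, with $s_0=0$, gives a left-invertible TEPL map

$$W^{(d)}\to\mathbb C_{n/d}^{\,r_d}\oplus\mathbb R^2,\qquad 2r_d=\dim W^{(d)}.$$

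The frequency $n/d$ is the lowest one of order $d$, and $n/d\le n/p\le B$. So the new space is band-limited and costs at most $2$ more. Compose the encoder with these maps and the decoder with their left inverses. ∎

**Proof of Theorem 3.2.** Clearly 2 implies 1.

**3 implies 2.** If $V_1=0$ or $V_1\cong W_1$, a linear map works. If $\dim W_1>\dim V_1$, use Proposition A.1 with a spare plane of $W_1$ as $\mathbb C_{s_0}$. Otherwise $\dim W_0\ge\dim V_0+2$, and we use it with $s_0=0$. In each case $V_0$ embeds linearly in the unused part of $W_0$.

**1 implies 3.** After subtracting its value at $0$, the map agrees near $0$ with a positively homogeneous TEPL map $\varphi$, which is injective everywhere. Since $\varphi(V_0)\subseteq W_0$, we have $\dim V_0\le\dim W_0$. Since $\varphi$ preserves stabilizers, its $W_1$-component does not vanish on $V_1\setminus\{0\}$. So $\dim V_1\le\dim W_1$ by (T1).

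Suppose $\dim W\le\dim V+1$. We must show $V_1\cong W_1$. Both dimensions are even, so $\dim V_1=\dim W_1=2r$. By enlarging $W_0$, we may assume $\dim W_0=\dim V_0+1$. By adding the identity of $\mathbb C_1^3$, we may assume $r\ge3$.

*Removing the constants.* Choose finitely many linear hyperplanes such that $\varphi$ is linear on each chamber. Pick $x\in V_0$ lying only on those hyperplanes that contain $V_0$. Every closed chamber containing $x$ contains a neighborhood of $x$ in $V_0$, so the corresponding linear pieces agree on $V_0$. Hence, for small $v_0\in V_0$ and $v_1\in V_1$,

$$\varphi(x+v_0+v_1)=\varphi(x)+Av_0+\varphi'(v_1),$$

where $A:V_0\to W_0$ is linear and injective, and $\varphi'$ is homogeneous and TEPL. Injectivity of $\varphi$ shows that $\varphi'$ remains injective modulo $AV_0$. We obtain a homogeneous TEPL injection $V_1\to W_1\oplus\mathbb R$.

*Building an h-cobordism.* The image is a polyhedral cone. It meets the boundary $S^{2r}$ of an invariant convex polytope around $0$ in a PL sphere $\Sigma$, which is equivariantly homeomorphic to $S(V_1)$. The two fixed points of $S^{2r}$, its poles, are not on $\Sigma$.

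By (T4), $\Sigma$ bounds two topological balls. Each is invariant because $n$ is odd. By Brouwer's theorem each contains a pole, and hence exactly one.

Take one of the balls and delete a small invariant open ball around its pole, where the action is linear and given by $W_1$. The remaining manifold $Z$ is simply connected. Both boundary inclusions are homology isomorphisms, by excision and duality. Since $G$ acts freely on $Z$, the quotient $Z/G$ is a topological h-cobordism of dimension $2r\ge6$ between $S(V_1)/G$ and $S(W_1)/G$.

Apply (T5) from each side and lift to $Z$. The interior of $Z$ is then equivariantly homeomorphic to both $S(V_1)\times\mathbb R$ and $S(W_1)\times\mathbb R$. Adding a point at one end gives an equivariant homeomorphism $V_1\to W_1$. By (T6), $V_1\cong W_1$. ∎

**Proof of Corollary 3.3.** The map $A$ factors through $V$. By Theorem 3.2, it also factors through $V_0\oplus\mathbb R^2\oplus\mathbb C_1^{\dim V_1/2}$. This gives both upper bounds.

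Conversely, let $A=h\circ g$ factor through $W$, and let $x_0$ be a constant signal interior to $\Omega$. The TEPL map $v\mapsto g(x_0+v)$ on $(\ker A)^\perp\cong V$ is injective near $0$, so Theorem 3.2 applies. If $V_1\cong W_1$, then $\mathrm{cost}(W)\ge\mathrm{cost}(V)$ and $W$ contains every frequency of $V$. Otherwise,

$$\mathrm{cost}(W)\ge\dim W+(w_1-1)\dim W_1\ge\dim V_0+w_1\dim V_1+2.\qquad∎$$

## B The Obstruction for Composite Lengths

From now on, spheres are round. Fix a prime power $p^e\mid n$ with $e\ge1$. The *level* of a frequency $t$ is the largest $a\le e$ with $p^a\mid t$. For a sum of planes $U$, let $|U|$ be the number of planes and $N_a(U)$ the number of planes of level $a$.

For $V\supseteq\mathbb C_1^r$, let $\Omega_V$ be the set of points of $V$ within distance $1/2$ of $S=S(\mathbb C_1^r)$. It is compact and invariant. It is aperiodic because the $\mathbb C_1^r$-component never vanishes on it.

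**Lemma B.1.** *Let $V\supseteq\mathbb C_1^r$ and $W$ be sums of planes, and let $g:\Omega_V\to W$ be a continuous equivariant injection. If*

$$(p-1)\,p^{2e-2}\,(|W|-r)<r,$$

*then $N_a(W)\ge N_a(V)$ for all $0\le a\le e$.*

*Proof.* **Step 1: $N_0(W)\ge r$.** Let $\sigma$ be the shift by $n/p$. It fixes the planes of positive level. So for $s\in S$, the nonzero vector $g(s)-g(\sigma s)$ lies in the sum of the level-$0$ planes of $W$. The group $\langle\sigma\rangle$ acts freely on the unit sphere of that sum, and (T1) applies.

**Step 2: a relation between Euler classes.** Let $H\subseteq G$ be the subgroup of order $p^e$, and put $\Gamma=H\times\mathbb Z_p$. For a sum of planes $U$, define

$$\bar U=\Big\{(u_1,\dots,u_p)\in U^p:\sum_i u_i=0\Big\},$$

where $H$ acts diagonally and $\mathbb Z_p$ permutes the entries cyclically. For $U=\mathbb C_t$, this is the sum of the characters $(t,j)$ of $\Gamma$ with $1\le j\le p-1$.

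For $s\in S$ and $v\in S(\bar V)$, the points $s+v_i/2$ lie in $\Omega_V$ and are not all equal. So their images under $g$ are not all equal. Subtracting the mean of these images gives a $\Gamma$-map

$$S\times S(\bar V)\to\bar W\setminus\{0\}.$$

Hence the Euler class $\mathrm{eu}(\bar W)$ vanishes on $S\times S(\bar V)$.

We use the cohomology theory $E$ of (T7), and write $E^*_\Gamma$ for its Borel version. Put $R=E^0(B\Gamma)$. Since $E^1(B\Gamma)=0$ and $\mathrm{eu}(\mathbb C_1^r)=x^r$, the Gysin sequence gives $E^0_\Gamma(S)=R/(x^r)$. A second Gysin sequence shows that $\mathrm{eu}(\bar V)$ generates the kernel of $E^0_\Gamma(S)\to E^0_\Gamma(S\times S(\bar V))$. Therefore

$$\mathrm{eu}(\bar W)\in\big(x^r,\ \mathrm{eu}(\bar V)\big)\subseteq R.\tag{2}$$

**Step 3: a quotient with unique factorization.** The ring $R$ has zero divisors, so we cannot yet cancel common factors in (2). As in (T7), write $[p](T)=T\,\eta(T^{p-1})$, where $\eta(s)=p+us+\cdots$. Put $z=[p^{e-1}](x)$ and define the power series

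$$\phi_1=\eta(z^{p-1}),\qquad\phi_2=\frac{\eta(y^{p-1})-\eta(z^{p-1})}{y^{p-1}-z^{p-1}}.$$

Let $D=\widehat{\mathbb Z}_p[[u,x,y]]/(\phi_1,\phi_2)$. In $D$ we have

$$[p^e](x)=z\phi_1=0,\qquad[p](y)=y\big(\phi_1+(y^{p-1}-z^{p-1})\phi_2\big)=0.$$

So $D$ is a quotient of $R$, and (2) holds in $D$.

Modulo $(y,z)$, we have $\phi_1\equiv p$ and $\phi_2\equiv u$. Since $x$ divides $z$, the elements $\phi_1,\phi_2,x,y$ generate the maximal ideal of the four-dimensional regular local ring $\widehat{\mathbb Z}_p[[u,x,y]]$. Thus $D$ is a regular local ring of dimension two with parameters $x,y$. In particular, it has unique factorization. Since $[p](T)\equiv T^{p^2}$ modulo $(p,u)$, we also get

$$D/(y,z)=\mathbb F_p[[x]]/\big(x^{p^{2e-2}}\big).\tag{3}$$

**Step 4: cancellation.** For $p\nmid j$, let $\ell_{t,j}=[t](x)+_F[j](y)$ be the Euler class of the character $(t,j)$. Modulo $x$, it is a unit multiple of $y$. Hence $D/(\ell_{t,j})$ is a discrete valuation ring with uniformizer $x$. In particular, $\ell_{t,j}$ is a prime that does not divide $x$.

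If $t$ has level $a$, then $t\equiv kp^a\pmod{p^e}$ for some $k$ prime to $p$. The class $\ell_{t,kj}=[k](\ell_{p^a,j})$ is a unit multiple of $\ell_{p^a,j}$. So, up to a unit,

$$\mathrm{eu}(\bar U)=\prod_{a=0}^e\Lambda_a^{N_a(U)},\qquad\Lambda_a=\prod_{j=1}^{p-1}\ell_{p^a,j}.$$

If $\ell$ is one of these primes and $\ell P=\lambda x^r+\mu\ell Q$, then $\ell$ divides $\lambda$, and so $P\in(x^r,Q)$. We may therefore cancel all common factors $\Lambda_a$ in (2). By Step 1, at least $r$ copies of $\Lambda_0$ cancel.

**Step 5: valuations.** Suppose $N_a(W)<N_a(V)$ for some $a$, and let $\ell=\ell_{p^a,1}$. After cancellation, (2) gives $P\in(x^r,\ell)$, where $P$ is a product of at most $(p-1)(|W|-r)$ factors $\ell'=\ell_{p^b,j}$ with $b\ne a$. So $P$ has valuation at least $r$ in $D/(\ell)$.

The valuation of one factor $\ell'$ is the length of $D/(\ell,\ell')$. In this ring,

$$y=[-p^a](x),\qquad[p^b-jp^a](x)=0.$$

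The integer $p^b-jp^a$ is $p^c$ times a number prime to $p$, where $c=\min(a,b)\le e-1$. So $[p^c](x)=0$, which forces $y=z=0$. By (3), the length is at most $p^{2e-2}$.

Summing over the factors gives $r\le(p-1)p^{2e-2}(|W|-r)$, contrary to the hypothesis. ∎

**Proof of Theorem 4.1.** We take $\Omega=\Omega_V$ for a latent space $V$ chosen below, viewed as a subspace of the inputs. Since $\Omega$ has nonempty interior in $V$, we have $\mathrm{Rank}_{\mathrm{CBN}}(id;\Omega)=\dim V=d$.

Let $g$ be a continuous equivariant injection of $\Omega$ into a band-limited latent space of dimension $d'$. Adding at most one constant coordinate turns this space into a sum of planes $W$, so $d'\ge2|W|-1$.

**Case (a).** Take $V=\mathbb C_1^r\oplus\mathbb C_{p^a}$ and $e=a+1$. No frequency in the band has level $a$, while $N_a(V)=1$. Lemma B.1 gives $|W|\ge(1+\gamma)r$. Since $d=2r+2$ and $\gamma\le1/4$, we get $d'\ge(1+\gamma)d-4$.

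**Case (b).** Take $V=\mathbb C_1^r\oplus\mathbb C_q^k$ with $r=2qk$, and suppose $|W|<r+2k$. Then Lemma B.1 applies with $e=1$ to both primes.

For the prime $q$, it shows that $W$ has at least $k$ planes whose frequency is divisible by $q$. These are constant, because $B<q$. For the prime $p$, it shows that $W$ has at least $r+k$ planes whose frequency is prime to $p$. These are not constant.

So $|W|\ge r+2k$, a contradiction. Hence $d'\ge2r+4k-1=(1+\gamma)d-1$.

**Upper bound.** Enclose $\Omega$ in a compact invariant polyhedron $K\subset V$ on which $G$ acts freely. Triangulate $K$ invariantly, so finely that no simplex has two vertices in one orbit. Choose representatives $v_1,\dots,v_M$ of the vertex orbits, and send $v_i$ to the $i$-th basis vector of $\mathbb C_1^M$. This extends equivariantly and simplicially to a PL embedding of $K$.

The differences of image points form a polyhedron of dimension at most $2d$. Killing a given nonzero vector imposes $2d+2$ independent real conditions on a complex linear map $\mathbb C_1^M\to\mathbb C_1^{d+1}$. A generic such map is therefore injective on the image of $K$. Lemma D.1 extends the resulting embedding and its inverse. ∎

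## C Smooth Encoders

**Proof of Theorem 5.1.** Put $r=(n-1)/2$, so that $V=\mathbb R^n=\mathbb R\oplus\bigoplus_{t=1}^r\mathbb C_t$.

**Lower bound.** Let $g$ be a $C^1$ encoder into $W=W_0\oplus\bigoplus_{t=1}^B\mathbb C_t^{b_t}$, and put $b=\sum_tb_t$. Let $S$ be the sphere of radius $3/2$ in $V_1$. The $W_1$-component of $g$ does not vanish on $S$, so $b\ge r$ by (T1). If $b\ge n$, then $\dim W\ge2n$. So assume $b<n$.

By the chain rule, $Jg(x):V\to W$ is injective for $x\in S$. Over the lens space $S/G$, it embeds the bundle $S\times_GV$ into $S\times_GW$. Let $\nu$ be a complement, of rank $\dim W-n$.

The even cohomology of $S/G$ modulo $n$ is $\mathbb F_n[\zeta]/(\zeta^r)$, where $\zeta$ is the Chern class of $\mathbb C_1$. With $\xi=\zeta^2$, the total Pontryagin class of $\mathbb C_t$ is $1+t^2\xi$. Also, $\xi^j\neq0$ for $0\le j\le J=\lfloor(r-1)/2\rfloor$.

The nonzero squares modulo $n$ are the roots of $T^r-1$. So the total Pontryagin class of $V$ is $\prod_{t=1}^r(1+t^2\xi)=1\pm\xi^r=1$. The class of $\nu$ is therefore represented by

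$$P(\xi)=\prod_{t=1}^B(1+t^2\xi)^{b_t}=\sum_jP_j\xi^j\in\mathbb F_n[\xi],$$

a polynomial of degree $b$, where $J<b<n$.

Logarithmic differentiation gives

$$P'(\xi)\prod_{t=1}^B(1+t^2\xi)=Q(\xi)P(\xi),\qquad\deg Q\le B-1.$$

Comparing coefficients of $\xi^{j-1}$ expresses $jP_j$ as a linear combination of $P_{j-1},\dots,P_{j-B}$. If $P_j$ vanished for all $J-B<j\le J$, it would vanish for all $J<j<n$, contradicting $P_b\ne0$.

So the $j$-th Pontryagin class of $\nu$ is nonzero for some $j\ge J-B+1$. This forces

$$\dim W-n\ge2(J-B+1)\ge r-2B.$$

**Upper bound.** Raising each coordinate to a suitable power and normalizing gives an equivariant map $S(V_1)\to S(\mathbb C_1^r)$. With $k=(n+1)/2$, it induces a map

$$S(V_1)/G\to S(\mathbb C_1^r)/G\times\mathbb R^k.$$

The source has dimension $m=n-2\ge3$, the target has dimension $3(m+1)/2$, and the map is an isomorphism on $\pi_i$ for $i<m$. By (T8), it is homotopic to a smooth embedding. As in Proposition A.1, this lifts to an equivariant embedding $(\varphi,\psi):S(V_1)\to S(\mathbb C_1^r)\times\mathbb R^k$.

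For $v\in S(V_1)$ and $\rho>0$, set

$$g(\bar x\mathbf 1+\rho v)=\big(\bar x,\ \rho\varphi(v),\ \psi(v)\big).$$

This smoothly embeds a neighborhood of $\Omega_{\mathrm{cn}}$ in a latent space of dimension $n+k=(3n+1)/2$. A tubular neighborhood gives a smooth left inverse near the image. Cutting off both maps and averaging over $G$ makes them global and equivariant. ∎

## D Auxiliary Results

**Lemma D.1 (Extension).** *An equivariant PL map defined on a compact invariant polyhedron in a latent space extends to a TEPL map on the whole space. The same holds for a positively homogeneous equivariant PL map on an invariant finite union of polyhedral cones.*

*Proof.* In the first case, triangulate a large cube so that the domain is an interior subcomplex and the map is affine on each of its simplices. Assign the value $0$ to all other vertices, interpolate, and extend by $0$ outside the cube. In the second case, do the same with the rays of a complete simplicial fan. Averaging over $G$ makes the extension equivariant and does not change it on the domain. ∎

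We use the following published results.

**(T1)** (Dold, 1983.) If a nontrivial finite group acts freely on $S^a$ and $S^b$, and there is an equivariant map $S^a\to S^b$, then $a\le b$.

**(T2)** (Olum, 1953.) Let $t_i,s_i$ be prime to $n$, with $t_1\cdots t_r\equiv s_1\cdots s_r\pmod n$. Then some equivariant map $S(\bigoplus\mathbb C_{t_i})\to S(\bigoplus\mathbb C_{s_i})$ induces a homotopy equivalence of the quotient lens spaces.

**(T3)** (Cappell & Shaneson, 1976; Shaneson, 1975, Theorem 1.) Let $m\ge3$ be odd. A homotopy equivalence from a closed oriented PL $m$-manifold to a compact oriented PL $(m+2)$-manifold is homotopic to a PL embedding, which need not be locally flat.

**(T4)** (Brown, 1962.) Let $\Sigma$ be a PL $(m-1)$-sphere that is a subpolyhedron of $S^m$. The closures of the two components of its complement are topological $m$-balls with boundary $\Sigma$.

**(T5)** (Topological weak h-cobordism theorem; see Connell, 1967, and Kirby & Siebenmann, 1977.) If $Z$ is a compact topological h-cobordism of dimension at least $6$ between closed manifolds $M_0$ and $M_1$, then $Z\setminus M_1$ is homeomorphic to $M_0\times[0,1)$ relative to $M_0$.

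**(T6)** (Hsiang & Pardon, 1982; independently Madsen and Rothenberg.) Equivariantly homeomorphic real representations of a cyclic group of odd order are linearly isomorphic.

**(T7)** (Height-two Morava $E$-theory; see Hopkins et al., 2000, Section 5, and Ravenel, 1986, Appendix A2.) Let $\widehat{\mathbb Z}_p$ denote the $p$-adic integers. There is a $2$-periodic complex oriented cohomology theory $E$ with $E^0=\widehat{\mathbb Z}_p[[u]]$ and $E^1=0$, whose formal group law $F$ is $p$-typical and satisfies

$$[p](T)=pT+_FuT^p+_FT^{p^2}.$$

In particular, $[p](T)=T\eta(T^{p-1})$ with $\eta(s)=p+us+\cdots$. For $\Gamma=\mathbb Z_{p^e}\times\mathbb Z_p$, we have $E^1(B\Gamma)=0$ and

$$E^0(B\Gamma)=E^0[[x,y]]/\big([p^e](x),\,[p](y)\big).$$

The character $(t,j)$ has Euler class $[t](x)+_F[j](y)$.

**(T8)** (Haefliger, 1961.) If $2q\ge3(m+1)$, then every $(2m-q+1)$-connected map from a closed connected smooth $m$-manifold to a smooth $q$-manifold is homotopic to a smooth embedding.
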